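# Tell-Tales, Oracles and Games in Inductive Inference of a Minimal Concept

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a target concept that may lie outside the hypothesis space, Mukouchi proposed to infer from positive data a minimal concept of the target, whenever one exists. That work gave sufficient conditions, and left open whether a successful machine can always be made reliable.

In this paper we determine the power of this paradigm for indexed families of recursive concepts, and answer the question negatively. If machines need not be computable, a class is minimally inferable if and only if every nonempty *family* of targets with a common minimal concept has a finite tell-tale. An oracle suffices for all such classes if and only if it computes every hyperarithmetic set, whereas for reliable inference exactly the high oracles suffice. If the guesses need only be minimal concepts from some point on, then the existence of a possibly noncomputable machine is many-one equivalent to the existence of a winning strategy in a game whose payoff is the union of a Σ⁰₃ set and a Π⁰₃ set. The hyperarithmetic and game-theoretic lower bounds hold for Presburger definable classes that are inferable in the limit in Gold's sense.

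## 1. Introduction

In identification in the limit [6], the target is assumed to belong to the hypothesis space, and Angluin's theorem on finite tell-tales [1] says when inference from positive data is possible. Mukouchi [16] removed the assumption. The target is then an arbitrary nonempty set, and a machine has to converge to a minimal hypothesis including it, provided that there is one. Mukouchi showed that finite elasticity together with M-finite thickness is sufficient, and observed that ordinary tell-tales no longer work, because they need not be included in the target. It was left open whether the machine can always be made *reliable*, that is, made to diverge when there is no minimal concept.

We ask what replaces Angluin's theorem in this setting. We say that a class is inferable *in principle* if some machine, computable or not, infers it. For indexed families of recursive concepts we prove the following.

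1. A class is minimally inferable in principle if and only if every nonempty family of targets with a common minimal concept has a finite tell-tale. The same condition characterizes almost sure convergence from random examples (Theorem 3.6).
2. Minimal inference is universal. Every problem of finding a correct answer in the limit, with a Π⁰₂ notion of correctness, is equivalent relative to every oracle to minimal inference of a Presburger definable class (Theorem 4.1).
3. Minimal inferability does not imply reliably minimal inferability (Example 5.1). The oracles that realize every inference possible in principle are the high ones for the reliable criterion, and those computing all hyperarithmetic sets for the unrestricted one (Theorem 5.1).
4. Suppose that a machine may keep moving among minimal concepts. Then inferability in principle is many-one equivalent to winning an infinite game whose payoff is the union of a Σ⁰₃ set and a Π⁰₃ set (Theorem 6.1). Hence no Π¹₁ or Σ¹₁ condition characterizes it.

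The three criteria coincide in principle if every nonempty finite subset of a concept has a minimal concept (Corollary 3.4). This explains why the differences do not appear for the classes with M-finite thickness studied in [16].

Kobayashi and Yokomori [11] gave characterization theorems for approximate identification that are closely tied to closure under infinite intersections. Freydenberger and Reidenbach [5] gave an Angluin-style characterization for targets ranging over an indexed family. Our Theorem 3.2 on reliable inference is in the same spirit. For unrestricted minimal inference, however, a tell-tale for each single target is not enough (Example 5.2). Høgsgaard and Pabbaraju [7] treated a statistical variant, assuming that the support of the distribution includes a tell-tale of an optimal hypothesis.

Our certificates are a version of Kelly's description of limiting discovery by Σ⁰₂ sets [10]. The comparison between texts and random examples goes back to Angluin [2]. The hyperarithmetic upper bound follows the pattern of Louveau's separation theorem [12], which Rossegger, Slaman and Steifer [17] used to obtain hyperarithmetic learners for equivalence relations.

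Section 2 fixes the definitions, and Section 3 gives the characterizations. Section 4 proves universality. Section 5 derives the separations and the bounds on oracles, and Section 6 treats games.

## 2. Preliminaries

Let N = {0, 1, 2, …}. The universal set U is a nonempty recursively enumerable set, which we identify with a recursive subset of N through an effective enumeration. A *class* C = {L_i}_{i∈N} is always an indexed family of recursive concepts, that is, L_i ⊆ U and the relation w ∈ L_i is recursive. Finite objects are identified with their codes.

A *target* is any nonempty subset of U. A *text* for a target is an infinite sequence that lists exactly its elements. We write σ[n] for the first n terms of a sequence σ, and ρ⁺ for the set of terms of a finite sequence ρ. The classes Σ⁰_n, Π¹₁ and so on are the effective ones, and *hyperarithmetic* means Δ¹₁.

**Definition 2.1.** A concept L_i is a *minimal concept* of L if L ⊆ L_i and no j satisfies L ⊆ L_j ⊊ L_i. Let Min(L) be the set of such indices i. A target L is *approximable* if Min(L) ≠ ∅.

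Clearly,

(2.1) if T ⊆ L ⊆ L_i and i ∈ Min(T), then i ∈ Min(L).

The relation i ∈ Min(L) is Π⁰₂ in a text for L, and also in the characteristic function of L, since it can be written as

L ⊆ L_i and ∀j [L ⊈ L_j or L_j ⊈ L_i or L_i ⊆ L_j].

A *machine* M is a total function from finite sequences over U to N. As usual, an effective machine that repeats its latest guess while it computes is regarded as total. It *converges to i* on σ if M(σ[n]) = i for almost all n.

**Definition 2.2.**

- (a) M *minimally infers* C if, on every text for every approximable target L, it converges to an index in Min(L).
- (b) M does so *reliably* if, in addition, it converges on no text for any other target.
- (c) M *BC-minimally infers* C if, for every text σ for every approximable target L, we have M(σ[n]) ∈ Min(L) for almost all n.

Criteria (a) and (b) are from [16], and (c) is the corresponding form of behaviorally correct inference [4]. Two more criteria appear in [16]. In *refutably minimal* inference the machine satisfies (a), and outputs a refutation sign on a text exactly when the target is not approximable. In *strong-minimal* inference it satisfies (a), and every target is approximable. Thus

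strong-minimal ⇒ refutably minimal ⇒ reliably minimal ⇒ minimal ⇒ BC-minimal.

For each criterion, C is inferable *with oracle X* if an X-recursive machine infers it, and *in principle* if some machine infers it. The phrase *inferable in the limit* keeps Gold's meaning: a recursive machine identifies every nonempty member of C from its texts.

**Lemma 2.1 (cf. Blum and Blum [3]).** Let L be approximable.

- (a) If M minimally infers C, there is a nonempty finite sequence ρ over L such that M(ρρ′) = M(ρ) ∈ Min(L) for all finite ρ′ over L.
- (b) If M BC-minimally infers C, there is a nonempty finite sequence ρ over L such that M(ρρ′) ∈ Min(L) for all finite ρ′ over L.

*Proof.* Suppose not. Alternately append the next term of a fixed text for L and a sequence ρ′ that violates the conclusion. This gives a text for L on which M fails. ∎

## 3. Characterizations of Minimal Inferability

We begin with the procedure that underlies our sufficiency proofs.

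**Definition 3.1.** A *certificate* is a triple (T, E, i), where T is a finite subset of U, E is a set of finite subsets of U, and i ∈ N. A target L *fits* it if T ⊆ L and L includes no member of E. The certificate is *sound* if i ∈ Min(L) for every approximable L that fits it.

**Lemma 3.1.** Let (T_k, E_k, i_k), k ∈ N, be certificates such that T_k and i_k are X-recursive functions of k, and the E_k are uniformly X-r.e. Then there is an X-recursive machine with the following behavior on any text for any target L. If L fits one of the certificates, it converges to i_k for the least such k. Otherwise it does not converge.

*Proof.* Consider the procedure in Figure 1.

```
Procedure M;
begin
  F := ∅;
  for n := 1, 2, 3, … do begin
    add the next fact to F;
    look for the least k ≤ n such that
      (1) T_k ⊆ F, and
      (2) F includes no set enumerated into E_k within n steps;
    if k exists and the same k was found in round n − 1
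      then output i_k else output n
  end
end.
```

*Figure 1: A machine that searches for a certificate*

If L fits the k-th certificate, then k satisfies (1) and (2) in almost all rounds. Otherwise it does so in only finitely many rounds. This proves the first assertion. If L fits no certificate, the machine outputs n in infinitely many rounds n. ∎

**Definition 3.2.** A *witness* is a pair (T, i) such that T is a nonempty finite set and i ∈ Min(T). It *covers* L if T ⊆ L ⊆ L_i.

**Theorem 3.2.** A class is reliably minimally inferable with oracle X if and only if there is a set W of witnesses, Σ⁰₂ in X, such that every approximable target is covered by a member of W.

*Proof.* (I) The 'only if' part. Given a reliable machine M, let W consist of the pairs (ρ⁺, i) such that ρ is nonempty and M(ρwⁿ) = i for all n ≥ 0, where w is the last term of ρ. This set is Σ⁰₂ in X. Since ρww… is a text for ρ⁺, reliability makes every member of W a witness. Lemma 2.1(a) gives the covering property.

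(II) The 'if' part. Write (T, i) ∈ W as ∃s∀t Q(T, i, s, t), with Q recursive in X. For each triple (T, i, s), form a certificate (T, E, i) as follows. Enumerate into E all singletons {w} with w ∉ L_i, and also ∅ if Q(T, i, s, t) fails for some t.

A target fits one of the certificates made from (T, i) exactly when (T, i) belongs to W and covers it. Now apply (2.1) and Lemma 3.1. ∎

By definition, strong-minimal inferability amounts to the condition of Theorem 3.2 together with the approximability of all targets. Refutation is treated as follows.

**Corollary 3.3.** A class is refutably minimally inferable with oracle X if and only if it satisfies the condition of Theorem 3.2 and there is an X-r.e. set E of finite sets such that the nonapproximable targets are exactly those including a member of E.

*Proof.* A refuting machine becomes reliable if it outputs increasing numbers from the moment of refutation. Let E consist of the sets ρ⁺ such that the machine refutes on ρ. This E is as required, since every target including ρ⁺ has a text beginning with ρ. Conversely, run a reliable machine, and refute when the data are found to include a member of E. ∎

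The assumption of the next corollary follows from M-finite thickness, and indeed from its part called the MEF-condition in [16].

**Corollary 3.4.** Assume that every nonempty finite subset of every concept of C is approximable.

- (a) If C is minimally inferable with oracle X, then it is reliably minimally inferable with oracle X.
- (b) If C is BC-minimally inferable in principle, then it is reliably minimally inferable in principle.

*Proof.* (a) Form W as in part (I) above, and keep only the pairs (T, i) with T ⊆ L_i. Each such T is approximable, so these pairs are witnesses. They still cover all approximable targets.

(b) Let L be approximable. Take ρ from Lemma 2.1(b), and let w be its last term. Since ρ⁺ is approximable, M(ρwⁿ) belongs to Min(ρ⁺) ∩ Min(L) for large n. Hence a witness covers L. Apply Theorem 3.2 with the set of all witnesses as both W and the oracle. ∎

Without this assumption, we have to attach tell-tales to families of targets.

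**Definition 3.3.** Let 𝒜 be a family of targets. It is *coherent* if it is nonempty and its members have a common minimal concept. A target is *compatible* with 𝒜 if each of its finite subsets is included in some member of 𝒜.

A finite set T is a *finite tell-tale of 𝒜* if

- (i) T is included in some member of 𝒜, and
- (ii) there is an index i such that i ∈ Min(L) for every approximable L ⊇ T compatible with 𝒜.

For 𝒜 = {L_j} and nonempty T, this says that T ⊆ L_j and no concept L_k satisfies T ⊆ L_k ⊊ L_j. Thus Definition 3.3 extends Angluin's notion.

We use three standard facts [15, Sections 4B and 4D].

- **(H1)** Every Π¹₁ relation R(L, e) between sets and numbers has a Π¹₁ subrelation that selects exactly one e for each L in its domain.
- **(H2)** If a Σ¹₁ subset of N is included in a Π¹₁ subset of N, then some Δ¹₁ set lies between them.
- **(H3)** There are a Π¹₁ set of *codes* e ∈ N and sets E_e, ranging over exactly the Δ¹₁ subsets of N, such that both "e is a code and n ∈ E_e" and "e is a code and n ∉ E_e" are Π¹₁.

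**Lemma 3.5.** Let ℬ be an arithmetical family of sets, and let G ⊆ N and R(L, e) be Π¹₁. Assume that for every L ∈ ℬ there is an e ∈ G with R(L, e). Then the same holds with G replaced by some Δ¹₁ subset of G.

*Proof.* Apply (H1) to "e ∈ G and R(L, e)", obtaining R*. The set of numbers selected for members of ℬ is

{e | ∃L ∈ ℬ ∀e′ ≠ e ¬R*(L, e′)}.

It is Σ¹₁ and is included in G. Apply (H2). ∎

A *randomized machine* is a function of the data and of an independent random seed, measurable in the seed. It need not be computable.

**Theorem 3.6.** For a class C, the following are equivalent.

- (a) C is minimally inferable in principle.
- (b) There is a randomized machine with the following property. For every probability distribution μ on U whose support is approximable, it converges with probability 1 to an index in Min(supp μ) on independent samples from μ.
- (c) Every coherent family of targets has a finite tell-tale.
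- (d) C is minimally inferable with some hyperarithmetic oracle.

*Proof.* Clearly (d) implies (a). Also (a) implies (b), because the sample sequence is almost surely a text for the support.

(I) *(b) implies (c).* Let L_j be a common minimal concept of a nonempty family 𝒜. Let Y be the set of distributions whose support is compatible with 𝒜. It is a nonempty closed subset of ℓ₁(U), and hence a complete metric space. Its finitely supported members are dense in it.

For each k with L_k ⊊ L_j, the set

O_k = {μ ∈ Y | supp μ ⊈ L_k}

is open in Y. It is also dense. Indeed, a finitely supported μ ∈ Y has its support in some L ∈ 𝒜, and we may move an arbitrarily small mass to a point of L ∖ L_k. If μ lies in every O_k, then j ∈ Min(supp μ).

For i, n ∈ N and q ≥ 1, let Y(i, n, q) be the set of μ ∈ Y under which, with probability at least 1/q, all guesses from time n on equal i. The probability of this event is an infimum of probabilities that depend on finitely many samples, each of which is continuous in μ. So Y(i, n, q) is closed.

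By (b), these countably many closed sets cover the intersection of the O_k. By Baire's theorem, some Y(i, n, q) has nonempty interior in Y. Choose a finitely supported μ₀ in this interior, and put T = supp μ₀. Then T is included in a member of 𝒜.

Let L ⊇ T be approximable and compatible with 𝒜, and let ν be a distribution with support L. For small ε > 0, the distribution (1 − ε)μ₀ + εν has support L and belongs to Y(i, n, q). The machine converges to i with positive probability, so i ∈ Min(L). Thus T is a finite tell-tale of 𝒜.

(II) *(c) implies (d).*

**Claim A:** If (T, E, i) is sound and E is Π¹₁, then (T, E′, i) is sound for some Δ¹₁ set E′ ⊆ E.

*Proof of the claim.* Let ℬ be the arithmetical family of approximable targets L ⊇ T with i ∉ Min(L). Soundness says that every L ∈ ℬ includes a member of E. Apply Lemma 3.5. □

Let G be the set of triples (T, e, i) such that e is a code and (T, E_e, i) is sound. By (H3), G is Π¹₁. So is the relation "e is a code and L fits (T, E_e, i)".

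**Claim B:** Every approximable target fits a certificate coded in G.

*Proof of the claim.* Suppose not. Then for some j the family

𝒜 = {L ≠ ∅ | j ∈ Min(L) and L fits no certificate coded in G}

is nonempty. It is coherent and Σ¹₁. By (c), take a finite tell-tale T of 𝒜 and its index i.

Let E be the set of finite sets that are included in no member of 𝒜. Then E is Π¹₁, and (T, E, i) is sound by Definition 3.3. Take E′ ⊆ E from Claim A, so that (T, E′, i) is coded in G. A member of 𝒜 that includes T fits (T, E, i), and therefore fits (T, E′, i). This contradicts the definition of 𝒜. □

By Claim B and Lemma 3.5, there is a Δ¹₁ set G₀ ⊆ G such that every approximable target fits a certificate coded in G₀. By (H3), the relation "e occurs as the code in a triple of G₀, and F ∈ E_e" is Δ¹₁.

Let X be the join of G₀ and this relation. List the certificates coded in G₀, padding the list with (∅, {∅}, 0), which no target fits. All of them are sound, so Lemma 3.1 gives an X-recursive machine that minimally infers C. ∎

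## 4. Presburger Definable Classes

We now show that minimal inference contains a very general kind of limiting inference, even when the concepts are simple.

**Definition 4.1 (cf. Kelly [10]).** A *stream* is an infinite sequence x of natural numbers. A *discovery problem* P is a sequence P₀, P₁, … of sets of streams such that the relation x ∈ P_i is Π⁰₂. An answer i is *correct* for x if x ∈ P_i.

Let S be a total function from finite sequences to N. It *solves* P if, for every x that has a correct answer, S(x[n]) converges to a correct answer. It *BC-solves* P if, for every such x, S(x[n]) is correct for almost all n.

Examples are the identification of all total functions in a numbering of partial recursive functions, and the identification of a uniformly r.e. family from texts, each with respect to the given numbering.

**Definition 4.2.** A class is *Presburger definable* if U is a set of tuples of natural numbers, its concepts are parametrized by a set of such tuples, and both sets and the membership relation are first-order definable in (N, +, <).

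Listing the parameters effectively makes such a class an indexed family with decidable inclusion. In binary notation it is an automatic family. For automatic families, the mere existence of Angluin's tell-tales implies inferability in the limit [8].

**Theorem 4.1.** From a discovery problem P one can effectively construct a Presburger definable class C(P), inferable in the limit, such that for every oracle X:

- (a) C(P) is minimally inferable with oracle X if and only if an X-recursive function solves P;
- (b) C(P) is BC-minimally inferable with oracle X if and only if an X-recursive function BC-solves P.

*Proof.* Choose a recursive relation R such that x ∈ P_i holds exactly when R(i, x[n]) holds for infinitely many n.

Take a register machine [14] with registers r₁, …, r_h and the usual increment and conditional decrement instructions. Give it two further instructions: *read*, which puts the next term of the stream into r₁, and *signal*, which changes no register. Program it to do the following for n = 1, 2, …:

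> Read the n-th term. Then, for each i ≤ n with R(i, x[n]), execute *signal* with r₁ = i.

The machine signals i infinitely often exactly when x ∈ P_i.

A *configuration* is a tuple (time, instruction number, r₁, …, r_h) in B = N^{h+2}. The initial configuration is the zero tuple. Write u → v if v can follow u in one step, where a *read* may return any value. This relation is Presburger definable. Let Run(x) ⊆ B be the set of configurations in the computation on x.

A pair (u, v) ∈ B² is a *conflict* if one of the following holds:

- u and v are distinct and have the same time;
- the time of v is that of u plus one, but u → v fails;
- u = v, and u is a nonzero tuple of time 0.

The sets Run(x) are exactly the subsets of B that contain a configuration of every time and contain both entries of no conflict.

The *labels* are the answers i ∈ N and the conflicts. To each label λ we assign sets D(λ, n) ⊆ B, for n ∈ N, as follows.

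- If λ = (u, v) is a conflict, then D(λ, 0) = {u}, and D(λ, n) = {v} for n ≥ 1.
- If λ = i is an answer, then D(λ, 2n) is the set of configurations of time n, and D(λ, 2n + 1) is the set of configurations of time at least n that signal i.

A set L ⊆ B *passes* λ if it meets every D(λ, n). Thus L passes a conflict exactly when it contains both entries. A set with no conflict passes an answer i exactly when it equals Run(x) for some x ∈ P_i.

Let U be the disjoint union of B and the set of *markers* (λ, n, k), where λ is a label and n, k ∈ N. The class C(P) consists of the concepts

H(λ) = B ∪ {(λ, n, k) | n, k ∈ N},

K(λ, n, m) = (B ∖ D(λ, n)) ∪ {(λ, n, k) | k ≥ m}.

After the tuples are tagged and padded to a common length, this class is Presburger definable.

**Claim A:** The minimal concepts of a target L ⊆ B are exactly the H(λ) such that L passes λ.

*Proof of the claim.* If K(λ, n, m) includes L, then so does the smaller concept K(λ, n, m + 1). Hence no K(λ, n, m) is minimal. The markers show that the concepts properly included in H(λ) are exactly the K(λ, n, m). One of these includes L if and only if L misses some D(λ, n). □

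**Claim B:** Suppose that L contains a marker and is included in some concept. Then there is a least concept including L. It can be computed from L if L is finite, and on any text for L it is eventually the least concept including the data.

*Proof of the claim.* All markers of L have the same label λ. Suppose that they also have the same second entry n, and that L misses D(λ, n). Then the least concept is K(λ, n, m), where m is their least third entry. Otherwise it is H(λ), and this is shown by two markers with different second entries, or by a marker (λ, n, k) and an element of D(λ, n). In each case the deciding elements eventually appear in the text. □

Every concept contains a marker, so Claim B shows that C(P) is inferable in the limit.

(I) Suppose that S solves or BC-solves P. Define M by three cases.

- If the data contain a marker, guess the least concept including them, or guess 0 if no concept includes them.
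- If the data contain no marker but contain a conflict, guess H(λ) for the least such conflict λ.
- Otherwise, take the longest →-path in the data that starts at the zero tuple. Let ξ be the sequence of values read along it, or the empty sequence if there is no such path. Guess H(S(ξ)).

By the claims, M converges correctly on approximable targets that contain a marker or a conflict. Any other approximable target is Run(x) for some x with a correct answer, and its minimal concepts are the H(i) with x ∈ P_i. On a text for it, the sequences ξ are initial segments of x whose lengths tend to infinity. Hence M succeeds in the same sense as S.

(II) Suppose that M minimally or BC-minimally infers C(P). Given x[n], simulate the register machine until it is about to read an (n + 1)-st term, and feed M the configurations obtained, in order. If M guesses H(i) for an answer i, put S(x[n]) = i. Otherwise put S(x[n]) = 0. These inputs to M are longer and longer initial segments of one text for Run(x). By Claim A, S succeeds in the same sense as M.

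Both translations are effective, so they preserve X-recursiveness. ∎

## 5. Separations

We first answer the question left open in [16].

**Example 5.1.** Let U = a⁺b*. Let C consist of U and the regular languages

K(n, m) = {a, a², …, aⁿ} ∪ {aⁿbᵏ | k ≥ m}  (n, m ≥ 1).

A target containing a string with the letter b has a least concept including it, and this concept is found from the data as in Claim B of Theorem 4.1. An infinite subset of a⁺ is included only in U. A nonempty finite subset of a⁺ has no minimal concept, since K(n, m + 1) ⊊ K(n, m) ⊊ U.

Hence C is minimally inferred by the recursive machine that guesses U until it sees the letter b, and afterwards guesses the least concept including the data. However, a⁺ is approximable and no witness covers it. By Theorem 3.2, C is not reliably minimally inferable, even in principle.

Next we show that convergence is a real restriction.

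**Example 5.2.** Let P₀ be the set of streams with infinitely many zeros, let P₁ be the set of streams with infinitely many nonzero terms, and let the other P_i be empty. Every stream has a correct answer. The function that answers 0 after a zero, and 1 otherwise, BC-solves P.

No function solves P. To defeat a given one, supply the term 1 whenever it answers 0, and the term 0 otherwise. Thus a recursive machine BC-minimally infers C(P), but C(P) is not minimally inferable in principle.

Nevertheless, {L} has a finite tell-tale for every approximable L. If L contains a marker, take the deciding elements in Claim B of Theorem 4.1. If L contains a conflict and no marker, take the entries of the conflict. If L is a run, no proper nonempty subset of L is approximable, so any finite subset will do. Hence the families in Theorem 3.6(c) cannot be replaced by single targets.

We now measure the gap shown by Example 5.1. An oracle X is *sufficient* for a criterion if every class inferable in principle under that criterion is inferable with oracle X.

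**Theorem 5.1.**

- (a) X is sufficient for reliably minimal inference if and only if X is high, that is, ∅″ ≤_T X′.
- (b) For every recursive ordinal α there is a Presburger definable class, inferable in the limit, that is minimally inferable with oracle X if and only if ∅^(α) ≤_T X.
- (c) X is sufficient for minimal inference if and only if X computes every hyperarithmetic set.

*Proof.* (a) The set of all witnesses is Π⁰₂. If X is high, this set is Σ⁰₂ in X, and Theorem 3.2 shows that X is sufficient.

For the converse we use singleton targets, as does Kapur's example in [16, Theorem 4.1]. Let V_e be the e-th r.e. set. Take distinct elements a_e, b_e and c_{e,t}. Consider the class of all concepts {a_e, b_e} and

G(e, s) = {a_e} ∪ {c_{e,t} | t ≥ s and V_e receives a new element at step t}.

A finite approximable target is covered by a witness whose first entry is the target itself. An infinite approximable target contains an element c_{e,t} with least t, and it is covered by the witness formed from {c_{e,t}} and G(e, t). So the class is reliably minimally inferable in principle.

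The only minimal concept of {a_e} is {a_e} if V_e is finite, and it is {a_e, b_e} if V_e is infinite. Thus a successful X-recursive machine decides in the limit whether V_e is finite. By the limit lemma, ∅″ ≤_T X′.

(b) There is a recursive tree Z of finite sequences of natural numbers that has exactly one infinite path f, where f ≡_T ∅^(α). Indeed, ∅^(α) is a Π⁰₂ singleton [18, Chapter II], and every Π⁰₂ singleton is Turing equivalent to the unique path of a recursive tree [9].

For a finite or infinite sequence ν, put code(ν) = 0^{ν(0)} 1 0^{ν(1)} 1 ⋯. Define

P₀ = {code(f)},  P_{n+1} = {x | x(k) = 0 for all k ≥ n}.

This is a discovery problem. In fact, x ∈ P₀ says that x is binary, has infinitely many ones, and has only codes of nodes of Z as its initial segments ending in 1.

With oracle f we can solve P. We answer 0 while the data agree with code(f). Afterwards we answer n + 1 for the least n such that all terms seen at places k ≥ n are zero.

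Conversely, let an X-recursive function S solve P. For a finite sequence ξ, let g(ξ) be the least k with S(ξ0ᵏ) ≠ 0. The stream ξ00… has correct answers, and 0 is not among them. So g is total and X-recursive.

On code(f), the function S converges to 0. Hence there is an m₀ such that

f(m) < g(code(f[m])) for all m ≥ m₀.

Keep those nodes ν of Z that are comparable with f[m₀] and satisfy ν(m) < g(code(ν[m])) for m₀ ≤ m < |ν|. They form a tree whose levels are finite and computable from X, and whose only infinite path is f. By König's lemma, for each n there is a level beyond n at which all nodes have the same first n terms. These terms form f[n]. Thus f ≤_T X.

By Theorem 4.1, C(P) is the required class.

(c) The 'if' part follows from Theorem 3.6. The 'only if' part follows from (b), because every hyperarithmetic set is recursive in some ∅^(α). ∎

For a Presburger definable class, the set of all witnesses is decidable. So within these classes, reliable inference that is possible in principle needs no oracle at all, while minimal inference can need any level of the hyperarithmetic hierarchy.

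## 6. Behaviorally Correct Inference and Infinite Games

For identification of members of a class, convergence costs nothing in principle: each guess can be replaced by the least index of the same concept. Example 5.2 shows that this fails when a target has several minimal concepts. In this section we determine the complexity of BC-minimal inferability in principle.

**Definition 6.1.** In each round of a *game*, player I chooses a number a, and then player II chooses a number b. A *position* is a finite sequence of such pairs (a, b), and a *play* is an infinite one. Player I wins if the play belongs to a given payoff set.

A *level-three game* is a game whose payoff set is the union of a Σ⁰₃ set and a Π⁰₃ set. It is specified by indices of these two sets.

By Martin's theorem [13], one of the players has a winning strategy in every game with a Borel payoff set, and so in every level-three game.

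**Theorem 6.1.**

- (a) From a class C one can effectively construct a level-three game in which I has a winning strategy if and only if C is BC-minimally inferable in principle.
- (b) From a level-three game one can effectively construct a Presburger definable class, inferable in the limit, that is BC-minimally inferable in principle if and only if I has a winning strategy.

The difficulty in (b) is that a machine has no influence on its data. Whether a guess is correct cannot depend on the other guesses. A stream may therefore report moves that the machine never made, and a machine may withdraw its moves or pursue many plays at once. The following lemma gives a notion of correctness under which neither side profits from this.

**Lemma 6.2.** From a level-three game one can effectively construct a discovery problem that is BC-solved by some function if and only if I has a winning strategy.

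*Proof.* A Σ⁰₃ set of plays has the form {π | ∃k, R(k, π[n]) holds for infinitely many n}, with R recursive. Give a position p the least k ≤ |p| with R(k, p) as its color, or the color |p| if there is no such k. The set then consists of the plays whose colors have finite lower limit.

Applying this to the Σ⁰₃ set and to the complement of the Π⁰₃ set, we obtain recursive colorings c and d such that I wins π exactly when

(6.1) lim inf c(π[n]) < ∞ or lim d(π[n]) = ∞.

We may further assume that

(6.2) d(p) ≤ |p| for all p, and d(p) = |p| if |p| is odd.

To arrange the second condition, give a position of length 2n the old color of its initial segment of length n, and use the length as the color of positions of odd length.

We write p ⊏ q if q properly extends p. For a nonempty position q, let r be the longest position with r ⊏ q and d(r) ≤ d(q). It exists because the empty position has d-color 0. Put

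c*(q) = min {c(r′) | r ⊏ r′ ⊑ q}.

Say that q′ *confirms* q if q ⊏ q′, d(q′) = d(q) and c*(q′) ≤ c*(q).

We regard a stream x as a sequence of positions, and put

ℓ(x) = lim inf d(x(n)) ∈ N ∪ {∞}.

For a position p and a move a, the *reply* to (p, a) is the first term of x that extends p by exactly one pair of the form (a, b), if there is such a term.

The answers are the triples (p, a, t) with t ∈ N. Such an answer is *correct* for x if the following three conditions hold.

1. The position p is empty or occurs in x[t].
2. ℓ(x) ≤ t.
3. If (p, a) has a reply q, then either ℓ(x) < d(q), or x contains infinitely many distinct positions that confirm q.

These conditions are Π⁰₂, so they define a discovery problem P.

(I) Suppose that I has a winning strategy s. Given x, let p₀ be the empty position, and let p_{k+1} be the reply to (p_k, s(p_k)) as long as it exists. On input x[t], let S follow this chain as long as the replies are found in x[t]. If it stops at p_k, then S answers (p_k, s(p_k), t).

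Assume that x has a correct answer. Then ℓ(x) < ∞. The answers of S always satisfy condition 1, and they satisfy condition 2 for large t. If the chain p₀, p₁, … is finite, condition 3 eventually holds vacuously.

Otherwise the chain determines a play that follows s, and so satisfies (6.1). The index k used by S tends to infinity with t. It therefore suffices to show that almost every position q of the chain satisfies one of the alternatives in condition 3.

If d(p_k) tends to infinity, then almost every q satisfies ℓ(x) < d(q).

Otherwise let e = lim inf d(p_k) < ∞. Every nonempty p_k occurs in x, so ℓ(x) ≤ e. Almost every q in the chain has d(q) ≥ e, and those with d(q) > e satisfy the first alternative.

It remains to consider the positions of color e. Let q₁ ⊏ q₂ ⊏ ⋯ be the positions of the chain that have d-color e and lie beyond all its positions of smaller d-color. For j ≥ 2, the number c*(q_j) is the least c-color after q_{j−1} and up to q_j. Hence, by (6.1),

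lim inf c*(q_j) = lim inf c(p_k) < ∞.

Almost every c*(q_j) is at least this lower limit, and infinitely many are equal to it. So almost every q_j is confirmed by infinitely many later positions of the chain. Thus S BC-solves P.

(II) Suppose that II has a winning strategy τ, and let S be any function. We construct a stream x on which S fails.

*Stage 0:* Let ξ be the sequence whose only term is the empty position.

*Stage n (≥ 1):* Let S(ξ) = (p, a, t).

- (i) If p occurs in ξ, append to ξ the position obtained from p by the move a and the response of τ.
- (ii) Otherwise, append the empty position t + 1 times.

Let x be the resulting stream. All its terms are consistent with τ, and the set of its terms is closed under initial segments. In case (i), the appended position is the reply to (p, a), because τ allows only one response. In case (ii), the answer of S violates condition 1.

**Claim A:** The stream x has a correct answer.

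*Proof of the claim.* Suppose that ℓ(x) = ∞. Then x contains infinitely many distinct positions. By (6.2), only finitely many of them have any given length. König's lemma gives a play all of whose initial segments occur in x. Along this play d tends to infinity, so I wins it. This is impossible, since the play follows τ. Hence ℓ(x) < ∞.

Start at the empty position, and repeatedly pass from p to the reply to (p, 0). Either we reach a position p for which there is no reply, or by (6.2) we reach a position p whose reply q satisfies d(q) > ℓ(x). In both cases (p, 0, t) is correct for large t. □

**Claim B:** S gives incorrect answers at infinitely many stages.

*Proof of the claim.* Suppose that its answers are correct at all stages after n₀. Then case (i) applies at all these stages. Let Q be the set of positions of d-color ℓ(x) that are appended after stage n₀. This set is nonempty.

Each q ∈ Q is the reply associated with a correct answer, and it does not satisfy ℓ(x) < d(q). By condition 3, infinitely many distinct positions in x confirm q. One of them is appended after stage n₀, and hence belongs to Q.

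Thus Q contains a sequence q₁ ⊏ q₂ ⊏ ⋯ in which each term confirms the preceding one. Since d(q_j) = d(q_{j+1}), the definition of c* gives a position r with q_j ⊏ r ⊑ q_{j+1} and

c(r) = c*(q_{j+1}) ≤ c*(q₁).

The q_j therefore determine a play that follows τ and has finite lower limit of c. By (6.1), I wins this play, which is a contradiction. □

By the two claims, no function BC-solves P. Since the game is determined, (I) and (II) prove the lemma. ∎

*Proof of Theorem 6.1.* (a) Let I play guesses, and let II play elements of U through an effective enumeration. Let L be the set of elements played. Player I wins if L is not approximable, or if almost all guesses belong to Min(L). The first condition is Π⁰₃ and the second is Σ⁰₃. Winning strategies for I correspond to machines that BC-minimally infer C.

(b) Combine Lemma 6.2 with Theorem 4.1(b). ∎

By Theorem 3.6(d) and (H3), minimal inferability in principle is a Π¹₁ property of the description of a class. No comparable characterization exists once convergence is dropped. Recall that the *hyperjump* O^A of a set A is a many-one complete Π¹₁(A) subset of N.

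**Corollary 6.3.** Let J be the set of definitions of Presburger definable classes that are BC-minimally inferable in principle. Every finite iterate of the hyperjump of ∅ is many-one reducible to J. Hence J is neither Π¹₁ nor Σ¹₁, and no such iterate is a sufficient oracle for BC-minimal inference.

*Proof.* Call A ⊆ N *represented* if there are uniformly Δ⁰₃ payoff sets such that n ∈ A exactly when I has a winning strategy in the n-th game. By Theorem 6.1(b), every represented set is many-one reducible to J. The empty set is represented. By determinacy and an exchange of roles, the complement of a represented set is represented.

Let A be represented. There is a recursive relation R such that

n ∉ O^A ⇔ ∃f ∀m R(n, f[m], χ_A[m]).

Consider the game in which I successively plays the values of f together with claimed values of χ_A. After each claim, II either passes or challenges it. After a challenge, the players play the game representing that claim, and its outcome decides the winner. If there is no challenge, I wins exactly when R always holds for the values played.

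The payoff is uniformly Δ⁰₃. If n ∉ O^A, then I wins by playing a suitable f and making true claims. If n ∈ O^A, then II wins by challenging the first false claim, if there is one. So O^A is represented, and the first assertion follows by induction. In particular, J is neither Π¹₁ nor Σ¹₁.

Finally, suppose that a finite iterate X is sufficient. Then membership in J says that some X-recursive machine succeeds on all texts, which is a Π¹₁(X) condition. Hence J is many-one reducible to O^X. But the hyperjump of O^X is many-one reducible to J, which is impossible. ∎

## 7. Concluding Remarks

For indexed families of recursive concepts, our results are summarized as follows.

| Criterion | Condition for inferability in principle | Sufficient oracles |
|---|---|---|
| Reliably minimal | Every approximable target is covered by a witness | Exactly the high ones |
| Minimal | Every coherent family has a finite tell-tale | Exactly those computing all hyperarithmetic sets |
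| BC-minimal | I wins a level-three game, and every such game reduces to an instance | No finite iterate of the hyperjump of ∅ |

Thus finite tell-tales remain the right tool for convergent inference of a target outside the hypothesis space, provided that they are attached to families of targets. By Corollary 3.4, the differences among the three criteria in principle arise only when some finite sample is explained by a hypothesis but by no minimal one.

Theorem 6.1(b) concerns the existence of machines and strategies. Its proof uses determinacy, and does not compute a winning strategy from a machine. We leave open the exact description of the oracles that are sufficient for BC-minimal inference.
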